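# How Robust Is the Normal Mixture QMLE? Rates and Limit Laws for Double Autoregressive Models with Heavy Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the normal mixture quasi-maximum likelihood estimator (NM-QMLE) of a geometrically mixing DAR($p$) model whose innovation density has Pareto-type tails of index $a<4$. The weights, means and variances of the $K$ components are free, apart from a vanishing variance floor. We show that root-$n$ consistency needs at least order $\log n$ components. For any $K=o(\log n)$, fixed or data-driven, the estimation error is at least $n^{-(1-2/a)_+-o(1)}$. For $a<2$ we obtain exact limit laws. With fixed $K\ge2$, the volatility coefficients, measured relative to the intercept, converge at the rate $\log n\cdot\log\log n\cdots$, with $K-1$ factors, to a Poisson–Dirichlet average. Under symmetric innovations, the autoregressive coefficients are asymptotically normal at the root-$n$ rate up to a power of an iterated logarithm. Under unbalanced tails and a non-orthogonality condition, they converge only logarithmically, and they are inconsistent when $K=2$ and $a\le1/2$.

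*Keywords:* Heavy tails, Normal mixture, Number of components, Poisson–Dirichlet distribution, Quasi-maximum likelihood estimation

## 1 Introduction

In the double autoregressive (DAR) model, the same lagged observations drive the conditional mean and the conditional variance. Ling (2004, 2007) developed its Gaussian likelihood theory, which needs a finite fourth moment of the innovations. In GARCH models with innovation tail index $2<a<4$, the rate of the Gaussian QMLE falls to $n^{1-2/a}$ (Hall and Yao, 2003; Mikosch and Straumann, 2006). Alternatives for heavy-tailed DAR models use Laplace, Student or stable likelihoods (Zhu and Ling, 2013; Gong and Li, 2020; Li et al., 2023).

Normal mixtures are attractive because they can fit skewness and kurtosis together. They were used as quasi-likelihoods for GARCH models by Lee and Lee (2009) and for structural autoregressions by Fiorentini and Sentana (2023). Chen, Shi and Wang (2025) brought the method to DAR models and asked how many components it needs. They suggest that a small fixed number, such as two, is enough. Their largest simulated gains occur for innovations with 2.5 degrees of freedom, but their asymptotic normality theorem assumes a finite fourth moment. The heavy-tailed case that motivates the method is therefore not covered.

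Related work on mixtures does not fill this gap. Hennig (2004) showed that one outlier can break down a fitted component. Coretto and Hennig (2025) proved consistency for a population maximizer under misspecification. Under infinite variance there is no such maximizer, because every finite normal mixture has expected log-likelihood $-\infty$.

This paper makes two contributions. First, for every tail index $a<4$, we prove that $o(\log n)$ components cannot improve on the Hall–Yao exponent, however their number is chosen. The result needs no identification or nonsingularity assumption on the mixture.

Second, for $a<2$ we derive the limit distribution of the estimator. The widest component has weight asymptotic to $1/(\log n\cdot\log\log n\cdots)$, and its variance is set by the few largest residuals. This produces a logarithmic rate and a Poisson–Dirichlet limit for the volatility coefficients. Symmetry shields the autoregressive coefficients from this error, while skewness passes it on to them.

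## 2 Methodology

### 2.1 Model Setup

We observe $y_{1-p},\dots,y_n$ from
$$y_t=\phi'Y_{t-1}+\eta_t\sqrt{h_t(\alpha)},\qquad h_t(\alpha)=1+\sum_{i=1}^p\alpha_iy_{t-i}^2,$$
where $Y_{t-1}=(y_{t-1},\dots,y_{t-p})'$. The usual intercept $\omega$ is absorbed into the scale of $\eta_t$, so $\alpha$ stands for the usual $\alpha/\omega$. Write $\theta=(\phi',\alpha')'$, with true value $\theta_0$.

**Assumption A1.** The set $\Theta=\Theta_\phi\times\Theta_\alpha\subset\mathbb R^p\times(0,\infty)^p$ is compact and convex, and $\theta_0$ is an interior point.

**Assumption A2.** The process $\{y_t\}$ is strictly stationary and strongly mixing at a geometric rate. The $\eta_t$ are i.i.d., and $\eta_t$ is independent of $\{y_s:s<t\}$.

**Assumption A3.** The density $g$ of $\eta_t$ is positive and continuously differentiable. For some $a\in(0,4)$, $\delta>0$ and $c_\pm\ge0$ with $c_0=c_++c_->0$,
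$$g'(\pm x)=\mp a(a+1)c_\pm x^{-a-2}+O(x^{-a-2-\delta}),\qquad x\to\infty .$$

Thus $x^aP(\pm\eta_t>x)\to c_\pm$. Assumption A3 covers Student and skewed Student laws with fewer than four degrees of freedom. By the usual drift criterion, A2 holds if $\sum_i(|\phi_{0i}|^r+\alpha_{0i}^{r/2}E|\eta_t|^r)<1$ for some $0<r<\min(1,a)$.

### 2.2 Normal Mixture Quasi-Maximum Likelihood Estimation

Let $\mathcal G_K$ consist of the densities $q=\sum_{k=1}^Kp_kf_k$, where $f_k$ is the $N(\mu_k,\sigma_k^2)$ density, $\mu_k\in\mathbb R$ and $\sigma_k\ge n^{-1/4}$. The floor keeps the likelihood bounded and turns out to be inactive. Put
$$e_t(\theta)=\frac{y_t-\phi'Y_{t-1}}{\sqrt{h_t(\alpha)}},\qquad l_n(\theta,q)=\frac1n\sum_{t=1}^n\Big\{\log q(e_t(\theta))-\tfrac12\log h_t(\alpha)\Big\}.$$
The NM-QMLE $(\hat\theta_{n,K},\hat q)$ is any maximizer of $l_n$ over $\Theta\times\mathcal G_K$. One exists, because an EM step moves the mixture parameters into a compact set without lowering $l_n$.

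Chen, Shi and Wang (2025) also confine the mixture parameters to a compact set and force the mixture to have mean zero. We drop both restrictions, since the innovations may have neither a variance nor a mean. All our results concern the estimator just defined.

## 3 Determining the number of components in NM-QMLE

**Theorem 1.** *Under A1–A3, there are constants $\varepsilon_0,C>0$ such that, for every $\varepsilon\in(0,\varepsilon_0]$,*
$$P\Big(\min_{1\le K\le\varepsilon\log n}|\hat\theta_{n,K}-\theta_0|\ \ge\ n^{-(1-2/a)_+-C\varepsilon}\Big)\to1 .$$
*In particular, for some $c>0$, no rule that selects $K\le c\log n$ gives a root-$n$ consistent estimator.*

**Remark 1.** For $t_{2.5}$ innovations and any $K=o(\log n)$, the error is at least $n^{-1/5-o(1)}$. The obstacle lies in the method: the Laplace QMLE of Zhu and Ling (2013) needs only a finite innovation variance for root-$n$ consistency.

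**Remark 2.** By Lemma 3, one more component raises the maximum of $l_n$ by at least $e^{-C_0K}$. Hence, with probability tending to one, BIC and AIC are strictly decreasing in $K$ up to $c\log n$. If the search stops at a fixed $K_{\max}$, they eventually select $K_{\max}$, and Theorem 1 applies.

## 4 Asymptotic properties of NM-QMLE under infinite variance

In this section $a<2$, and $K=K_n\ge2$ is deterministic. Write $\log_j$ for the $j$-fold logarithm and put
$$L=\log_{K-1}n,\qquad \Lambda=\prod_{j=1}^{K-1}\log_jn .$$
For fixed $K$ we have $L\to\infty$. Define the bounded vectors
$$x_t(\alpha)=\frac{Y_{t-1}}{\sqrt{h_t(\alpha)}},\qquad z_t(\alpha)=\frac{(y_{t-1}^2,\dots,y_{t-p}^2)'}{2h_t(\alpha)} .$$
Let $\Sigma_x$, $\Sigma_z$ and $\Sigma_{xz}$ be their covariance and cross-covariance matrices at $\alpha_0$.

Let $\Gamma_i$ be the points of a unit Poisson process on $(0,\infty)$. Let $z^{(i)}$ be i.i.d. copies of $z_t(\alpha_0)$, independent of these points, and set
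$$W=\frac{\sum_i\Gamma_i^{-2/a}z^{(i)}}{\sum_i\Gamma_i^{-2/a}}-Ez_t(\alpha_0).$$
The weights in this average have the Poisson–Dirichlet law $PD(a/2,0)$ (Pitman and Yor, 1997).

**Theorem 2.** *Let A1–A3 hold with $a<2$. There is a constant $L_*$ such that, if $L\ge L_*$, then $\Lambda|\hat\alpha-\alpha_0|$ is bounded away from zero and infinity in probability. If $L\to\infty$, then*
$$\Lambda(\hat\alpha-\alpha_0)\xrightarrow{d}a^{-1}\Sigma_z^{-1}W .$$

For the autoregressive coefficients, put
$$\ell_n=(c_0L)^{1/a},\qquad m_n=E\eta_t1\{|\eta_t|\le\ell_n\},\qquad \nu_n=\frac a{2-a}\,c_0^{2/a}L^{2/a-1}.$$

**Theorem 3.** *Let A1–A3 hold with $a<2$, and let $L\ge L_*$.*

*(a) Suppose that $g$ is symmetric. If $L$ is bounded, then $\hat\phi-\phi_0=O_p(n^{-1/2})$. If $L\to\infty$, then*
$$\sqrt{n/\nu_n}\,(\hat\phi-\phi_0)\xrightarrow{d}N(0,\Sigma_x^{-1}).$$

*(b) Suppose that $c_+\ne c_-$ and $L\to\infty$, and that $E\eta_t=0$ if $a>1$. If $m_n/\Lambda\to0$, then*
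$$\frac{\Lambda}{m_n}(\hat\phi-\phi_0)\xrightarrow{d}-\Sigma_x^{-1}\Sigma_{xz}\Sigma_z^{-1}W .$$
*If instead $K=2$, $a\le1/2$ and $\Sigma_{xz}\ne0$, then $\hat\phi$ is inconsistent.*

**Remark 3.** In (b), $|m_n|\asymp L^{1/a-1}$ for $a\neq1$, and $|m_n|\asymp\log L$ for $a=1$. So $m_n/\Lambda\to0$ whenever $K\ge3$ or $a>1/2$.

For $K=2$, $1<a<2$ and $\Sigma_{xz}\ne0$, the error of $\hat\phi$ has order $(\log n)^{1/a-2}$. Least squares with fixed weights $1/h_t(\alpha)$ has error $O_p(n^{1/a-1})$. The mixture is thus polynomially worse than weighted least squares in this skewed case, although it is nearly root-$n$ consistent under symmetry.

**Remark 4.** The condition $\Sigma_{xz}\ne0$ holds, for example, when $p=1$, $\phi_0=0$, $c_+\ne c_-$ and $\alpha_0$ is small. To see this, put $u_t=\sqrt{\alpha_0}\,y_t$ and $X=u_t(1+u_t^2)^{-1/2}$. Then $\Sigma_{xz}$ is a positive multiple of $\mathrm{Cov}(X,X^2)$.

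We have $u_t=\sqrt{\alpha_0}\,\eta_t(1+u_{t-1}^2)^{1/2}$, so $E|u_t|^r=O(\alpha_0^{r/2})$ for $r<a$. Condition on $u_{t-1}$ and take $r>a/2$. As $\alpha_0\to0$, this gives $EX^3\sim C(c_+-c_-)\alpha_0^{a/2}$, $EX^2=O(\alpha_0^{a/2})$ and $EX\to0$.

## 5 Conclusion

Under A1–A3, no fixed number of normal components makes the NM-QMLE root-$n$ consistent. Under infinite variance, two components do estimate the volatility coefficients consistently, but only at the rate $\log n$.

We have not proved a matching upper bound for $2<a<4$, nor that order $\log n$ components suffice. The iterated logarithms describe limiting behavior and should not be read as numerical approximations at ordinary sample sizes.

## Appendix A. Lemmas

Constants $C,c>0$ depend only on the model and may change from line to line. They do not depend on $n$, $k$, $K$ or $\theta$. Write
$$\gamma=1/a-1/2,\qquad B=n^{1/a}\log n,\qquad \langle x\rangle=1+|x| .$$
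Let $P_n$ denote the average over $t$, and let $\mathbb G_n=\sqrt n(P_n-E)$. Estimated quantities are held fixed inside $E$. We decrease $\delta$ when convenient.

The residuals satisfy
$$e_t(\theta)=s_t\eta_t+b_t,\qquad s_t^2=1-2(\alpha-\alpha_0)'z_t(\alpha),\qquad b_t=-(\phi-\phi_0)'x_t(\alpha).$$
All pairs $(s_t,b_t)$ lie in a fixed compact rectangle in $(0,\infty)\times\mathbb R$. On this rectangle, A3 shows that the density $g_{s,b}$ of $s\eta+b$ satisfies
$$\begin{gathered}g_{s,b}(\pm x)=ac_\pm s^ax^{-1-a}+O(x^{-1-a-\delta})\quad(x\ge1),\\ \partial_sg_{s,b}=\tfrac as\,g_{s,b}+O(\langle x\rangle^{-1-a-\delta}),\qquad \partial_bg_{s,b}=O(\langle x\rangle^{-2-a}).\end{gathered}\tag{1}$$

Since $Y_{t-1}$ has a density, no nonzero linear form in $x_t(\alpha)$, or in $z_t(\alpha)$, is almost surely constant. Both covariance matrices are therefore positive definite, uniformly in $\alpha$.

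Let $\zeta$ be $1$ or a coordinate of $x_t(\alpha)$ or $z_t(\alpha)$. Put $\mathbb Z(\theta,u)=\mathbb G_n[\zeta1\{e>u\}]$ for $u\ge0$, and $\mathbb Z(\theta,u)=-\mathbb G_n[\zeta1\{e<u\}]$ for $u<0$. For absolutely continuous $F$ with integrable derivative,
$$\mathbb G_n[\zeta F(e)]=F(0)\,\mathbb G_n\zeta+\int F'(u)\,\mathbb Z(\theta,u)\,du.\tag{2}$$

**Lemma 1.** *Fix $0<\kappa<1/2$. There is $D_n=O_p(1)$ such that, with probability tending to one, for all $\theta$ and $u$,*
$$|\mathbb G_n\zeta|\le D_n,\qquad|\mathbb Z(\theta,u)|\le D_n\langle u\rangle^{-a\kappa}.$$
*Moreover, $|\mathbb Z(\theta,u')-\mathbb Z(\theta_0,u)|\le D_nd^\kappa\langle u\rangle^{-a\kappa}$ whenever $|u|\le B$, $1/\log n\le d\le1/2$, $|\theta-\theta_0|\le d$ and $|u'-u|\le d|u|$.*

*Proof.* We use Lemma 3.1 of Andrews and Pollard (1994) in the following form. Under geometric mixing, if $f$ is bounded, $E|f|\le\pi$ and $\pi\ge1/(2n)$, then $\|\mathbb G_nf\|_Q\le C\pi^{\kappa'}$ for each even $Q$ and each $\kappa'<1/2$.

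Let $\mathcal F$ consist of the differences of two functions of the form $0$, $\zeta$, $\zeta1\{e>u\}$ or $\zeta1\{e<u\}$. The functions $\zeta$, $s_t$ and $b_t$ are bounded and uniformly Lipschitz in $\theta$. By (1), $\mathcal F$ is covered by $C2^{d_0i}$ uniformly bounded brackets of $L^1$ size $2^{-i}$, for some $d_0$.

Let $[l_i,u_i]$ be the bracket of $f$ at level $i$, and let $J=\lceil\log n/\log 2\rceil$. If $E|f|\le2^{-j}$ with $j\le J$, then
$$|\mathbb G_nf|\le|\mathbb G_nl_j|+\sum_{i=j}^{J-1}|\mathbb G_n(l_{i+1}-l_i)|+|\mathbb G_n(u_J-l_J)|+2n^{-1/2}.$$
Level $i$ involves at most $C2^{2d_0i}$ functions, each of $L^1$ norm at most $2^{1-i}$. The expected maximum of $|\mathbb G_n|$ over them is at most $C2^{i(2d_0/Q-\kappa')}$. Taking $Q$ large gives
$$\sup_{f\in\mathcal F}\frac{|\mathbb G_nf|}{(E|f|+1/n)^{\kappa''}}=O_p(1)\qquad\text{for every }\kappa''<1/2 .$$

The functions in the lemma have $L^1$ norms $O(1)$, $O(\langle u\rangle^{-a})$ and $O(d\langle u\rangle^{-a})$. Choosing $\kappa''>\kappa$ absorbs the term $1/n$ when $|u|\le B$. With probability tending to one, no residual exceeds $B$ in absolute value. For $|u|>B$ we then have $|\mathbb Z|\le C\sqrt n|u|^{-a}\le C|u|^{-a/2}$. ∎

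**Lemma 2.** *Let $\tilde z_t=z_t(\alpha_0)-Ez_t(\alpha_0)$. Then $n^{-2/a}\sum_t\tilde z_t\eta_t^2$ converges in distribution, and every nonzero linear form in the limit has a density. If $a<2$, then $\sum_t\tilde z_t\eta_t^2/\sum_t\eta_t^2\xrightarrow{d}W$.*

*Proof.* Put $X_t=\eta_t^2/n^{2/a}$, $k_n=EX_t1\{X_t\le1\}$ and $\Pi(x,\infty)=c_0x^{-a/2}$. Since $a<4$, we have $k_n=o(n^{-1/2})$. Uniformly for bounded $\lambda$,
$$Ee^{i\lambda X_t}=\exp\{i\lambda k_n-\Phi(\lambda)/n+o(1/n)\},\qquad\Phi(\lambda)=\int\big(1-e^{i\lambda x}+i\lambda x1\{x\le1\}\big)\Pi(dx).$$

Take the bounded predictable sequence $\lambda_t=\lambda_0+\lambda'\tilde z_t$, with $\lambda_0=0$ if $a\ge2$. Mixing gives $\sum_t\tilde z_t=O_p(\sqrt n)$. For $a<2$ we have $nk_n\to\int_0^1x\,\Pi(dx)$. By ergodicity, the product of the conditional characteristic functions of $\lambda_tX_t$ converges in probability to a nonzero constant.

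Dividing $\exp(i\sum_t\lambda_tX_t)$ by this product gives a bounded martingale with mean one. Hence $E\exp(i\sum_t\lambda_tX_t)$ tends to the same constant. Its modulus is $\exp(-CE|\lambda_t|^{a/2})$, which proves the claim about densities. For $a<2$ the constant is the characteristic function of $c_0^{2/a}\sum_i\Gamma_i^{-2/a}(1,z^{(i)}-Ez^{(i)})$. ∎

**The good event.** Write $N(u)=P_n(|e|>u)$ and $c_\theta=c_0Es_t^a$. Apply Lemma 1 with $\kappa=1/4$. On an event of probability tending to one, the following hold for all $\theta$:
$$\begin{gathered}N(u)=c_\theta u^{-a}\{1+O(u^{-\delta})\},\quad N(u)-N(2u)\ge cu^{-a}\qquad(1\le u\le n^{1/(4a)}),\\ P_n(e\in I)\le C(|I|+n^{-1/4})\ \text{ for all intervals }I,\\ \max_t|e_t|\le B,\qquad n^{2\gamma}/\log n\le P_ne^2\le n^{2\gamma_+}(\log n)^2 .\end{gathered}\tag{3}$$
The remaining lemmas are deterministic statements on this event, for large $n$.

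Fix $\theta$, and let $q$ attain $V_K=\max_{\mathcal G_K}P_n\log q(e)$. Put $\tau_k=p_kf_k/q$. Every component with positive weight satisfies the EM equations
$$p_k=P_n\tau_k,\qquad p_k\mu_k=P_n\tau_ke,\qquad\sigma_k^2=\max\{n^{-1/2},\,P_n\tau_k(e-\mu_k)^2/p_k\}.\tag{4}$$

Order the components so that $r_k=1+|\mu_k|+\sigma_k$ is nondecreasing. Then $r_k\le CB$, and
$$f_k(x)\le\frac C{|x|}e^{-x^2/(16r_k^2)}\ \ \text{if }|x|\ge2r_k,\qquad f_k(x)\le\frac C{r_k}\ \ \text{if }\max(1,|x|)\le\frac{r_k}4.\tag{5}$$

For a set $J$ of components, let $p_J$, $q_J$ and $\tau_J$ be the sums of $p_k$, $p_kf_k$ and $\tau_k$ over $J$. If $q'$ is obtained by replacing $q_J$ with $q_J'$, concavity gives
$$\log(q'/q)\ge\tau_J\log(q_J'/q_J).\tag{6}$$
Let $\varphi_R$ be the $N(0,R^2)$ density. At every residual, $\log(\varphi_B/f_k)\ge-C\log n$.

The next proof uses the classical variation of adding one component (Lindsay, 1983).

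**Lemma 3.** *There are $C_0,c>0$ such that $V_{K+1}-V_K\ge e^{-C_0K}$ for $1\le K\le c\log n$.*

*Proof.* Discard components of zero weight, and put $\Omega=V_{K+1}-V_K$. Comparing $q$ with $(q+\lambda\varphi_R)/(1+\lambda)$ gives $P_n\log(1+\lambda\varphi_R/q)\le\lambda+\Omega$. Hence
$$P_n\min(1,\lambda\varphi_R/q)\le3\lambda\qquad(\lambda\ge\Omega,\ R\ge1).\tag{7}$$
Let $I$ be an integer with $2^I\le n^{1/(4a)}$, and suppose that $\Omega\le c_*2^{-aI}$. The constant $c_*\le1$ is chosen below.

We first claim that $p_k\le C\min(r_k,2^I)^{-a}$. Fix a large constant $H$. The claim is trivial if $r_k\le H$ or $p_k<6\Omega$. Otherwise take $R=\min(r_k/H,2^I)$. By (5), $f_k\le\varphi_R/6$ on $[-R,R]$. Then (4) and (7), with $\lambda=p_k/6$, give $p_k\le p_k/2+N(R)$. This proves the claim.

For every $r$ we have $\sum_{i=1}^I\min(r/2^i,2^i/r)\le4$. So some $R=2^i$ with $1\le i\le I$ satisfies
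$$\sum_k\min(r_k/R,\,R/r_k)\le4K/I .$$
If $I>32K$, no $r_k$ is within a factor $8$ of $R$. Consider $R<|x|\le2R$. By (5) and the claim, $p_kf_k(x)\le CR^{-1-a}(r_k/R)^{5-a}$ when $r_k<R$, and $p_kf_k(x)\le CR^{-1-a}(R/r_k)$ when $r_k>R$. Therefore $q(x)\le C(K/I)R^{-1-a}$.

Take $\lambda=c_*R^{-a}\ge\Omega$. If $I/K$ exceeds a constant depending on $c_*$, then $\lambda\varphi_R\ge q$ on this shell. Now (3) and (7) give $cR^{-a}\le3c_*R^{-a}$, which is false for small $c_*$. Thus $\Omega>c_*2^{-aI}$, with $I$ a fixed multiple of $K$. ∎

In particular, all weights of a maximizer are positive for these $K$. In Lemma 4 and Appendix B, $X\preceq Y$ means $X\le n^{C\varepsilon}Y$ for large $n$, with $C$ independent of $\varepsilon$.

**Lemma 4.** *If $\varepsilon$ is small and $K\le\varepsilon\log n$, then $r_k\preceq1$ for $k<K$. For every $k$,*
$$1/p_k\preceq1,\qquad1/\sigma_k\preceq1,\qquad|\mu_k|\preceq\sigma_k .$$
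*In particular, the floor in (4) is inactive.*

*Proof.* We take $\varepsilon$ small enough for (3) to apply at all the radii used below. When $K=1$, only Step 3 is needed.

*Step 1: at most one component is wide.* If $|J|\ge2$, replacing $q_J$ with $p_J\varphi_B$ gives a member of $\mathcal G_{K-1}$. By (6), it loses at most $Cp_J\log n$. Lemma 3 therefore gives $p_J\ge n^{-(C_0+1)\varepsilon}$.

Let $R=n^{(C_0+2)\varepsilon/a}$ and $J=\{k:r_k\ge R^2\}$, and suppose that $|J|\ge2$. Then $N(R)\le Cn^{-\varepsilon}p_J$. Replace $q_J$ with $q_J'=p_J(\varphi_R+\varphi_B)/2$. By (5), $q_J'/q_J\ge cR$ on $[-R,R]$. The gain is at least $p_J-N(R)-CN(R)\log n>0$, a contradiction. Hence $r_{K-1}\le R^2$.

*Step 2: the last component has substantial weight.* Put $R'=n^\varepsilon R^2$ and $\lambda=R'^{-a}$. Suppose that $p_K\le\{N(R')-N(2R')\}/4$. The residuals with $R'<|e|\le2R'$ and $\tau_K\le1/2$ then have mass at least $c\lambda$. At these points, (5) gives $q\le C\exp(-n^{2\varepsilon}/16)$. Consider
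$$q'=\Big\{\sum_{k<K}p_kf_k+(p_K+\lambda)\varphi_B\Big\}\Big/(1+\lambda).$$
At these points, $\log(q'/q)\ge n^{2\varepsilon}/16-C\log n$. At every residual, (6) gives $\log(q'/q)\ge-\lambda-C\tau_K\log n$. As $p_K\le C\lambda$, the likelihood increases. This contradiction shows that $1/p_K\preceq1$.

*Step 3: consequences of a weight bound.* Suppose that $1/p_k\preceq1$. Half of the weight $P_n\tau_k$ lies in $[-U,U]$ for some $U\preceq1$, so $|\mu_k|\le U+2\sigma_k$. By Chebyshev's inequality, three quarters of this weight lies within $2\sigma_k$ of $\mu_k$. So (3) gives $p_k\le C\sigma_k$. Thus $1/\sigma_k\preceq1$ and $|\mu_k|\preceq\sigma_k$. This applies to $k=K$.

*Step 4: the other weights.* For $k<K$, replace $p_kf_k$ with $p_kf_K$. Since $P_n\tau_ke^2\le p_kr_k^2$, the loss is at most
$$P_n\tau_k\{C\log n+(e-\mu_K)^2/\sigma_K^2\}\preceq p_k .$$
Lemma 3 gives $1/p_k\preceq1$, and Step 3 applies. ∎

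With the floor inactive, put
$$\psi(x)=-\frac{q'(x)}{q(x)}=\sum_k\tau_k(x)\frac{x-\mu_k}{\sigma_k^2},\qquad w(x)=\sum_k\frac{\tau_k(x)}{\sigma_k^2},$$
where the prime now denotes differentiation. Equation (4) and direct differentiation give
$$P_n\psi(e)=0,\qquad P_ne\psi(e)=1,\qquad\psi'=w-\sum_k\tau_k\Big(\frac{x-\mu_k}{\sigma_k^2}-\psi\Big)^2\le w.\tag{8}$$
Consequently, the gradients of $l_n$ in $\phi$ and $\alpha$ are
$$S_\phi=P_n[(x-Ex)\psi(e)],\qquad S_\alpha=P_n[(z-Ez)\{e\psi(e)-1\}].\tag{9}$$
We shall also use the following elementary bound on an interval:
$$f'\le h,\ h\ge0\quad\Longrightarrow\quad\int|f'|\le2\int h+2\sup|f|.\tag{10}$$

For the next two lemmas, let $a<2$, $K\ge2$ and $L\ge L_*$, where $L_*$ is a sufficiently large constant. Put $L_k=\log_{K-k}n$, so that $L_1=L$, $L_{k+1}=e^{L_k}$ and $L_K=n$. Put $\Lambda_k=L_1\cdots L_k$ and $\Lambda_0=1$. For $k<K$, define
$$T_k=\sigma_k\sqrt{2\gamma L_k},\qquad\varepsilon_k=L_k^{-1/4},\qquad\pi_k=\tau_1+\dots+\tau_k .$$

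**Lemma 5.** *For all $k$, $|\mu_k|\le L_k^{-c}\sigma_k$ and $p_k\Lambda_{k-1}=1+O(L^{-c})$. Also $p_K\sigma_K^2=\{1+O(n^{-c})\}P_ne^2$. For $k<K$,*
$$T_k^a=c_\theta\Lambda_k\{1+O(L^{-c})\},\qquad p_k\sigma_k^2=\frac{c_\theta}{2\gamma}T_k^{2-a}\{1+O(L^{-c})\},$$
*and*
$$\begin{aligned}1-\pi_k(x)&\le e^{-\sqrt{L_k}}&&\text{if }|x|\le(1-\varepsilon_k)T_k,\\ \pi_k(x)&\le e^{-\sqrt{L_k}\,x^2/T_k^2}&&\text{if }|x|\ge(1+\varepsilon_k)T_k.\end{aligned}\tag{11}$$

*Proof.* Since $K=o(\log n)$, Lemma 4 applies.

*Step 1: a likelihood bound.* Consider the centered mixture with weights proportional to $2^{-k}$ and scales $u_k=L_k^{2/a}$. Its negative logarithm is at most $C\log L$ on $|x|\le u_1$, and at most $CL_{k-1}$ on $u_{k-1}<|x|\le u_k$. We have $u_K\ge B$ and $N(u_{k-1})\le CL_{k-1}^{-2}$. Hence $V_K\ge-C\log L$.

Integrating the interval bound in (3) over the level sets of $f_k$ gives $P_nf_k\le C$. So $P_n(\log q)_+\le C$, and
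$$P_n(\log q)_-\le M:=C\log L .$$

*Step 2: the scales separate.* Put $r_0=1$, $R_k=(Mr_{k-1})^{3/(2-a)}$ and $\rho_k=(Mr_{k-1})^A$, where $A$ is a large constant. Suppose first that $R_k\le n^{1/(4a)}$. By Markov's inequality, the set $\mathcal S_k$ of residuals with
$$R_k<|e|\le2R_k,\qquad q(e)\ge\exp(-CMR_k^a)$$
has mass at least $cR_k^{-a}$.

Since $R_k^2/r_{k-1}^2\ge M^3R_k^a$, the components $j<k$ contribute at most $q/4$ on $\mathcal S_k$. By (5), either $r_k\le8R_k$ or $q\le C/r_k$ there. In both cases
$$\log r_k\le\rho_k.\tag{12}$$
If $R_k>n^{1/(4a)}$, then (12) follows from $r_k\le CB$.

Upward induction in (12) gives
$$\log r_k\le\rho_k\le\exp\big(2A\sqrt{\log L_k}\big)\le\sqrt{L_k}.\tag{13}$$
Indeed, $\log r_{k-1}\le\sqrt{L_{k-1}}=\sqrt{\log L_k}$ implies the bound on $\rho_k$. In particular, $R_k\le n^{1/(4a)}$ for all $k$.

By (4), $r_K^2\ge P_ne^2\ge n^\gamma$. Downward induction in (12) gives $r_k\ge L_k^{c_1}$, where $c_1=\min\{\gamma/2,1/(2A)\}$.

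On $\mathcal S_k$, the components $j>k$ now contribute at most $Ce^{-c_1L_k}\le q/4$. Thus $\tau_k\ge1/2$ there, and $p_k\ge1/\rho_k$.

Take $U=L_k^{\min\{c_1/2,\,1/(4a)\}}$. By (4) and the Cauchy–Schwarz inequality,
$$|\mu_k|\le U+\{N(U)/p_k\}^{1/2}r_k\le L_k^{-c}r_k .$$
This gives the bound on $\mu_k$ and shows that $\sigma_k=r_k\{1+O(L_k^{-c})\}$. Since $r_{k-1}\le\rho_k$, equations (4) and (13) yield, with $\pi_K=1$,
$$P_n\pi_ke^2=\sum_{j\le k}p_j(\sigma_j^2+\mu_j^2)=p_k\sigma_k^2\{1+O(L_k^{-c})\}.\tag{14}$$

*Step 3: exact scales.* We prove by downward induction that
$$|\log\sigma_k-\gamma\log L_k|\le(\log L_k)^{2/3}.\tag{15}$$
For $k=K$, this follows from (3), (13) and (14). Assume it for $k+1$, and write $x=vT_k$. The induction hypothesis and Step 2 give
$$e^{-\gamma L_k-2L_k^{2/3}-v^2}\le\sum_{j>k}p_jf_j(x)\le e^{-\gamma L_k+L_k^{2/3}} .$$
Step 2 also gives
$$p_kf_k(x)\ge e^{-\gamma L_kv^2-L_k^{2/3}}\quad(|v|\le1),\qquad\sum_{j\le k}p_jf_j(x)\le e^{-\gamma L_kv^2+v^2L_k^{2/3}}\quad(|v|\ge1).$$
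Because $\varepsilon_kL_k=L_k^{3/4}$, these bounds imply (11).

By (13), $T_k\le\exp(2\sqrt{\log n})$, so the tail expansion in (3) applies. With (11), it gives
$$P_n\pi_ke^2=\frac{c_\theta}{2\gamma}T_k^{2-a}\{1+O(L_k^{-c})\}.$$
Substitute (14) and $T_k^2=2\gamma L_k\sigma_k^2$ to obtain
$$c_\theta T_k^{-a}=(p_k/L_k)\{1+O(L_k^{-c})\}.\tag{16}$$
As $1/\rho_k\le p_k\le1$, we get $\log\sigma_k=\gamma\log L_k+O(\sqrt{\log L_k})$. This proves (15).

Finally, (3), (11) and (16) give
$$\sum_{j>k}p_j=P_n(1-\pi_k)=(p_k/L_k)\{1+O(L_k^{-c})\}.$$
Thus $p_1=1+O(1/L)$ and $p_{k+1}=(p_k/L_k)\{1+O(L_k^{-c})\}$. The errors are summable, with $\sum_kL_k^{-c}\le2L^{-c}$, and the remaining claims follow. ∎

Write $T=T_1$ and $\sigma=\sigma_1$. Then $T^a\asymp L$ and $\sigma\asymp T^{1-a/2}$. Define the two windows
$$\mathcal W_\pm=\{x:|x\mp T|\le\varepsilon_1T\},\qquad\mathcal W=\mathcal W_+\cup\mathcal W_- .$$
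Let $\Psi=\sigma^2\psi$ on $[-B,B]$, extended continuously by constants. Define
$$F(x)=x\sum_{k<K}\tau_k(x)\frac{x-\mu_k}{\sigma_k^2},\qquad\xi(s,b)=E\Psi(s\eta+b),\qquad\chi(s,b)=EF(s\eta+b).$$

**Lemma 6.** *The following hold, uniformly on the rectangle of values $(s,b)$.*

*(i) $\partial_b\xi=1+O(1/L)$, $|\partial_s\xi|\le C\sigma L^{-c}$, and*
$$\partial_s\xi=E[\eta1\{|s\eta+b|\le T\}]-a(c_+-c_-)s^{a-1}T^{1-a}+O(L^{-c}T^{1-a}).$$

*(ii) $\partial_s\chi=as^{a-1}/Es_t^a+O(L^{-c})$, $|\partial_b\chi|\le C/\sigma$, and $\int|F'|\le(\log n)^C$.*

*(iii) $\Psi(0)=O(\sigma L^{-c})$. On each window, $\int\Psi'=-T\{1+O(L^{-c})\}$ and $\int|\Psi'|\le CT$. For $a/4<\kappa<1/2$,*
$$\int_{\mathbb R\setminus\mathcal W}\big|\Psi'(x)-1\{|x|\le T\}\big|\,\langle x\rangle^{-a\kappa}dx\le C_\kappa e^{-L^{1/3}} .$$

*Proof.* Put $\beta_0=a^2/4$ and $T_K=B$. By Lemma 5, up to powers of $\log L_k$, the scale $\sigma_k$ equals $L_k^\gamma$ and $T_k$ equals $L_k^{1/a}$. For $k\ge2$ and $|x|\le B$, (11) gives
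$$\tau_k/\sigma_k^2\le C\sigma_k^{-2}(T_k/\langle x\rangle)^{1-\beta_0}\le L_k^{-c}\langle x\rangle^{\beta_0-1}.$$
Here we used $-2\gamma+(1-\beta_0)/a=-\gamma(1-a/2)<0$. Also $|\mu_k|/\sigma_k^2\le L_k^{-c}$, and $L_2=e^L$.

Let $H(x)=(x-\mu_1)1\{|x|\le T\}$ and $\vartheta=e^{-L^{1/3}}$. Using (11) for $k=1$, we obtain on $[-B,B]\setminus\mathcal W$
$$|\sigma^2w-1\{|x|\le T\}|\le\vartheta\langle x\rangle^{\beta_0-1},\qquad|\Psi-H|\le\vartheta\langle x\rangle^{\beta_0}.\tag{17}$$
The second bound extends to $|x|>B$. On $\mathcal W$ we have $\sigma^2w\le1$ and $|\Psi|\le CT$.

For (iii), evaluate (17) at zero and at the endpoints of the windows. Then apply (8) and (10) on each window, and to $\Psi-H$ on each dyadic interval outside the windows. The dyadic series converges because $\beta_0<a\kappa$.

For (i), differentiate $g_{s,b}$ under the integral. By (1) and (17), replacing $\Psi$ with $H$ changes $\partial_b\xi$ by $O(\varepsilon_1T^{-a})$ and $\partial_s\xi$ by $O(\varepsilon_1T^{1-a})$. The distributional derivative of $H$ is
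$$1\{|x|\le T\}-(T-\mu_1)\delta_T-(T+\mu_1)\delta_{-T}.$$
Integrating it against $g_{s,b}(x)$ and against $g_{s,b}(x)(x-b)/s$ gives the two expansions. They imply $|\partial_s\xi|\le C(1+T^{1-a})\log T\le C\sigma L^{-c}$.

For (ii), let $d\nu=\langle x\rangle^{-1-a}dx$. For $k<K$, Lemma 5 and the Cauchy–Schwarz inequality give
$$\int x^2\tau_k\,d\nu\le Cp_k\sigma_k^2,\qquad\int|x|\tau_k\,d\nu\le C\sigma_k .$$
The $k$th term of $F$ therefore has $L^1(\nu)$ norm at most $C(p_k+L_k^{-c})$. Summing over $k\ge2$ and using (11) for $k=1$,
$$\int\big|F(x)-\sigma^{-2}x^21\{|x|\le T\}\big|\,d\nu=O(L^{-c}).$$
Now (1) and the formula for $p_1\sigma_1^2$ give the expansion of $\partial_s\chi$. The same bounds give $|\partial_b\chi|\le C\sum_k1/\sigma_k\le C/\sigma$.

Finally, $\tau_k'=\tau_k\{\psi-(x-\mu_k)/\sigma_k^2\}$ implies $|F'|\le C\langle x\rangle^3\pi_{K-1}$. Hence $\int|F'|\le CT_{K-1}^4\le(\log n)^C$. ∎

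## Appendix B. Proof of Theorem 1

All bounds are uniform in $K\le\varepsilon\log n$, and all quantities are evaluated at $(\hat\theta,\hat q)$. We may assume that $\hat\theta$ is interior, since otherwise its distance from $\theta_0$ is bounded below.

Let $*$ index a component with the largest variance. By (4), $\sum_kp_k(\sigma_k^2+\mu_k^2)=P_ne^2$. So (3) and Lemma 4 give $\sigma_*^2\preceq n^{2\gamma_+}$. If $a<2$, they also give $n^{2\gamma}\preceq\sigma_*^2$, and hence $*=K$ for small $\varepsilon$.

**The score is nearly linear in the tails.** Put $\Delta_k=\sigma_k^{-2}-\sigma_*^{-2}\ge0$. By Lemma 4, there is $A$ with $1\le A\preceq1$ such that $\Delta_k\le A$, $|\mu_k|/\sigma_k^2\le A$ and
$$\tau_k(x)\le\frac{p_kf_k(x)}{p_*f_*(x)}\le\exp\big(A+2A|x|-\Delta_kx^2/2\big).$$
If $|x|\ge1$ and $\Delta_k|x|\ge12A$, the right side is at most $\exp(-\Delta_kx^2/4)$. It follows that $\tau_k\Delta_k\preceq\langle x\rangle^{-1}$ for all $x$.

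When $a<2$ and $k<K$, we have $1/\Delta_k\preceq1$, so the same bound gives $\tau_k\preceq\langle x\rangle^{-2}$. In this case we also have $|\mu_K|/\sigma_K^2\preceq n^{-\gamma}\preceq\langle x\rangle^{a/2-1}$ on $[-B,B]$.

Put $\beta=\min(1,a/2)$ and
$$\tilde\psi(x)=\psi(x)-\frac{x}{\sigma_*^2}=\sum_k\tau_k(x)\Big(\Delta_kx-\frac{\mu_k}{\sigma_k^2}\Big).$$
The preceding bounds and (8) give, on $[-B,B]$,
$$|\tilde\psi|\preceq\langle x\rangle^{\beta-1},\qquad\tilde\psi'\le\sum_k\tau_k\Delta_k\preceq\langle x\rangle^{\beta-2}.$$

**The nonlinear part is negligible.** Let $\tilde F(x)=x\tilde\psi(x)$ on $[-B,B]$, extended continuously by constants. By (10), the total variation of $\tilde F$ on $2^i\le\langle x\rangle\le2^{i+1}$ is $\preceq2^{i\beta}$. Apply (2) and Lemma 1 with $\kappa=1/2-\varepsilon$. With probability tending to one,
$$\big|\mathbb G_n[(z-Ez)\{\tilde F(e)-1\}]\big|\preceq1 .$$

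Since $\beta<a$, (1) shows that $E\tilde F(s\eta+b)$ is Lipschitz in $(s,b)$ with constant $\preceq1$. Its value at $(1,0)$ is nonrandom and so is uncorrelated with $z_t$. Therefore
$$\big|E[(z-Ez)\{\tilde F(e)-1\}]\big|\preceq|\hat\theta-\theta_0| .$$

**The linear part is not negligible.** The equation $S_\alpha=0$ now gives
$$|P_n[(z-Ez)e^2]|\preceq n^{2\gamma_+}\big(n^{-1/2}+|\hat\theta-\theta_0|\big).$$
Replacing $\hat\theta$ with $\theta_0$ on the left changes it by at most $C|\hat\theta-\theta_0|(1+P_n\eta^2)$. By (3), this is absorbed by the right side.

By Lemma 2, $|P_n\tilde z\eta^2|\ge n^{2\gamma-\varepsilon}$ with probability tending to one. Since $2\gamma-2\gamma_+=-(1-2/a)_+$, we conclude that
$$n^{-(1-2/a)_+}\preceq n^{-1/2}+|\hat\theta-\theta_0| .$$
As $a<4$, the term $n^{-1/2}$ is negligible for small $\varepsilon$. ∎

## Appendix C. Proof of Theorem 2

Put $\hat u=\hat\phi-\phi_0$ and $\hat v=\hat\alpha-\alpha_0$. All bounds hold with probability tending to one. Fix $\kappa\in(a/4,1/2)$. By (2) and Lemmas 1 and 6,
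$$|\mathbb G_n[\zeta\Psi(e)]|\le CD_nT^{1-a\kappa},\qquad|\mathbb G_n[\zeta F(e)]|\le D_n(\log n)^C.\tag{18}$$

The part of $e\psi(e)$ not included in $F(e)$ is
$$\sigma_K^{-2}\big(e^2-\pi_{K-1}e^2-\mu_K\tau_Ke\big).$$
By Lemma 5 and (14), the last two terms have absolute averages $O(n^{-c}p_K)$. Also $p_K\asymp1/\Lambda\ge(\log n)^{-2}$. Thus (9) and (18) give
$$\sigma^2S_\phi=\mathrm{Cov}\{x_t,\xi(s_t,b_t)\}+O(n^{-1/3}),\tag{19}$$
$$S_\alpha=\mathrm{Cov}\{z_t,\chi(s_t,b_t)\}+p_K\{W_n+O(n^{-c})\},\tag{20}$$
where $W_n=\sum_t(z_t-Ez_t)e_t^2/\sum_te_t^2$ is bounded.

Since $\Theta_\phi$ and $\Theta_\alpha$ are convex, $\hat u'S_\phi\ge0$ and $\hat v'S_\alpha\ge0$. Lemma 6(i) gives
$$\xi(s_t,b_t)-\xi(1,0)=-\hat u'x_t+O\big(|\hat u|/L+\sigma L^{-c}|\hat v|\big).$$
Insert this in (19) and use the positive definiteness of $\mathrm{Var}(x_t)$. For large $L_*$ we obtain
$$|\hat u|\le C\big(\sigma L^{-c}|\hat v|+n^{-1/3}\big).\tag{21}$$

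Lemma 6(ii) and (21) then give
$$\chi(s_t,b_t)-\chi(1,0)=\frac{s_t^a-1}{Es_t^a}+O\big(L^{-c}|\hat v|+n^{-1/3}\big).$$
Now $s_t^a=(1-2\hat v'z_t)^{a/2}$ is a decreasing function of $\hat v'z_t$, with slope bounded away from zero. Hence $\mathrm{Cov}(\hat v'z_t,s_t^a)\le-c|\hat v|^2$. The inequality $\hat v'S_\alpha\ge0$ and (20) yield
$$|\hat v|\le Cp_K\le C/\Lambda .$$

So $\hat\alpha$ is interior and $S_\alpha=0$. Expanding $s_t^a$ in (20),
$$a\Sigma_z\hat v+O(L^{-c}|\hat v|)=p_K\{W_n+O(n^{-c})\}.\tag{22}$$

We have $s_t\to1$ and $z_t(\hat\alpha)-z_t(\alpha_0)\to0$ uniformly in $t$, and $b_t$ is bounded. Also $\sum_t(1+|\eta_t|)=o_p(\sum_t\eta_t^2)$. Lemma 2 therefore gives $W_n\xrightarrow{d}W$, and $P(W=0)=0$. Both assertions follow from (22) and $p_K\Lambda=1+O(L^{-c})$. ∎

## Appendix D. Proof of Theorem 3

Since $\Lambda\ge L$, Theorem 2 gives $c_{\hat\theta}=c_0+O(1/L)$. By Lemma 5, $T/\ell_n=1+O(L^{-c})$.

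**(a)** As $g>0$, the chain $Y_t$ is irreducible and has a unique stationary law. This law is invariant under $Y\mapsto-Y$. Under this map $x_t$ is odd and $s_t$ is even, so $Ex_t=0$ and $E[x_t\,\xi(s_t,0)]=0$. Lemma 6(i) gives
$$\sigma^2S_\phi=-\{\Sigma_x+O(1/L)\}\hat u+n^{-1/2}\,\mathbb G_n[x\Psi(e)].\tag{23}$$
By (18) and $\hat u'S_\phi\ge0$, we have $\hat u=O_p(n^{-1/2}T^{1-a\kappa})$. This proves the assertion for bounded $L$. In all cases it shows that $S_\phi=0$ with probability tending to one.

Now let $L\to\infty$. Apply (2) and Lemma 6(iii), with $\zeta$ running over the coordinates of $x_t$. On $|u|\le(1-\varepsilon_1)T$, replace $\mathbb Z(\hat\theta,u)$ with $\mathbb Z(\theta_0,u)$. On $\mathcal W_\pm$, replace it with $\mathbb Z(\theta_0,\pm\ell_n)$. Lemma 1 with $d=CL^{-c}$ gives
$$\mathbb G_n[x\Psi(e)]=\int_{-\ell_n}^{\ell_n}\mathbb Z(\theta_0,u)\,du-\ell_n\{\mathbb Z(\theta_0,\ell_n)+\mathbb Z(\theta_0,-\ell_n)\}+O_p\big(\sigma L^{-c}+L^{-c\kappa}T^{1-a\kappa}\big).$$
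Here $c$ does not depend on $\kappa$, and $T^{1-a\kappa}\asymp\sigma L^{1/2-\kappa}$. For $\kappa$ close to $1/2$, the remainder is $o_p(\sigma)$.

The main term equals
$$n^{-1/2}\sum_tx_t(\alpha_0)\,\eta_t1\{|\eta_t|\le\ell_n\}.$$
Its summands are martingale differences bounded by $C\ell_n$. We have $E\eta^21\{|\eta|\le\ell_n\}\sim\nu_n\asymp\sigma^2$ and $\ell_n=o(\sqrt{n\nu_n})$. By ergodicity and the martingale central limit theorem, the main term divided by $\sqrt{\nu_n}$ converges to $N(0,\Sigma_x)$. Equation (23) completes the proof of (a).

**(b)** By A3, and by $E\eta=0$ when $a>1$,
$$m_n\sim\frac{a(c_+-c_-)}{1-a}\,\ell_n^{1-a}\quad(a\ne1),\qquad m_n\sim(c_+-c_-)\log\ell_n\quad(a=1).$$
For $s=1+o(1)$ and bounded $b$, Lemma 6(i) therefore gives $\partial_s\xi=am_n\{1+o(1)\}$ in every case.

We have $s_t-1=-\hat v'z_t+O(|\hat v|^2)$, and $|m_n|/\Lambda\ge(\log n)^{-C}$. So (19) becomes
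$$\sigma^2S_\phi=-\{\Sigma_x+o_p(1)\}\hat u-am_n\Sigma_{xz}\hat v+o_p(|m_n|/\Lambda).\tag{24}$$

If $m_n/\Lambda\to0$, the inequality $\hat u'S_\phi\ge0$ gives $\hat u=O_p(|m_n|/\Lambda)=o_p(1)$. Thus $S_\phi=0$ with probability tending to one. The stated limit follows from (24) and Theorem 2.

Finally, let $K=2$ and $a\le1/2$, so that $|m_n|/\Lambda$ is bounded away from zero. If $\hat\phi$ were consistent, we would again have $S_\phi=0$ with probability tending to one. Then (24) would force $\Lambda\Sigma_{xz}\hat v\to0$ in probability. When $\Sigma_{xz}\ne0$, this contradicts Theorem 2 and Lemma 2. ∎
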